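# SHARP WEIGHT CONDITIONS FOR THE GLOBAL CONVERGENCE OF WYL–CD HYBRID CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** Hamel, Benrabia, Ghiat and Guebbai combined the Wei–Yao–Liu (WYL) and conjugate descent (CD) parameters, giving CD a weight $\gamma_k\in[0,1]$. We determine which monotone bounds on the weights guarantee $\liminf\|g_k\|=0$. We assume a bounded level set, a Lipschitz gradient, and strong Wolfe constants $0\le\sigma<1/4$ and $0<\delta<(1-\sigma)/2$. A positive nondecreasing upper bound $\bar\gamma_k$ is sufficient if and only if $\sum\max\{0,1-(1+\sigma)\bar\gamma_k\}^2=\infty$. For $\sigma>0$, a fixed weight is sufficient if and only if it is smaller than $1/(1+\sigma)$. For $\sigma=0$, a nondecreasing lower bound $1-\mu_k$ is sufficient if and only if $\sum(1+\mu_0+\dots+\mu_k)^{-2}=\infty$. All the counterexamples use suitably chosen Wolfe steps on the polynomial $(\xi^2-1)^2+\zeta^2$. They show that the published convergence argument for the hybrid is not valid. We give a different proof for the particular weights of Hamel et al.

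**Keywords** Unconstrained optimization, hybrid conjugate gradient method, strong Wolfe line search, global convergence, counterexample.

**MSC(2010)** 90C26, 90C30, 65K05.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $n\ge2$ and $f$ is continuously differentiable. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.2}$$
We shall need three choices of the parameter:
$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\qquad\text{(Fletcher and Reeves [8])},$$
$$\beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k}\qquad\text{(conjugate descent [7])},$$
$$\beta_k^{WYL}=\frac{g_{k+1}^T\big(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\big)}{\|g_k\|^2}\qquad\text{(Wei, Yao and Liu [16])}.$$

Hybrid methods mix such formulas. Andrei [2] chose the weight of a convex combination by comparison with the Newton direction, and G. Yuan [17] combined FR with WYL. Hamel et al. [10] applied Andrei's idea to
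$$\beta_k=(1-\gamma_k)\beta_k^{WYL}+\gamma_k\beta_k^{CD},\qquad 0\le\gamma_k\le1,\tag{1.3}$$
and stated a global convergence theorem for $\sigma<1/5$.

Their argument for $0<\gamma_k<1$ never uses the formula for $\gamma_k$, so it suggests that the theorem extends to all weights. However, it relies on a positive lower bound for $\alpha_k$, inequality (4.7) of [10]. The preceding lemma gives that bound only if $\|d_k\|$ is already known to be bounded.

Earlier results leave the range of admissible weights open. Al-Baali [1] proved convergence of FR. Gilbert and Nocedal [9] covered $|\beta_k|\le\beta_k^{FR}$, and also nonnegative parameters that are small whenever the step is short. In general (1.3) belongs to neither class. Dai et al. [4] and Dai [3] gave criteria based on the growth of $\|d_k\|$ and of products of the $\beta_k$. On the negative side, Dai and Yuan [5] showed that CD itself can fail when $\sigma>0$. Powell [15] showed that the Polak–Ribière–Polyak (PRP) method can fail with exact searches; see also [9] and the recent examples of Diao [6].

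In this paper we find how far the convergence theorem can be extended. Under the assumptions stated in the abstract, we prove the following.

- A positive nondecreasing upper bound on the weights guarantees convergence exactly when its shortfall below $1/(1+\sigma)$ is not square summable (Theorem 4.1). For the value $\sigma=0.1$ used in [10], every fixed weight below $10/11$ is safe, and every fixed weight from $10/11$ upwards can fail.
- For $\sigma=0$ and nonincreasing $\mu_k$, the bound $\gamma_k\ge1-\mu_k$ guarantees convergence exactly when $\sum(1+\mu_0+\dots+\mu_k)^{-2}=\infty$ (Theorem 4.2). Growth criteria that use only $\beta_k\le(1+\mu_k)\beta_k^{FR}$ reach $\mu_k$ of order $1/k$. The true critical power is $k^{-1/2}$.
- The particular weights of [10] do give convergence, for all $\sigma<1/4$ (Theorem 4.3).

## 2. Hybrid conjugate gradient algorithm

Throughout, we fix
$$0\le\sigma<\tfrac14,\qquad 0<\delta<\tfrac12(1-\sigma).$$
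This includes all the usual choices $0<\delta<\sigma<1/4$. The upper bound on $\delta$ is used only in Section 5.

### 2.1. The algorithm with free weights

**Step 0.** Choose $x_0$ and set $d_0=-g_0$, $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Take $x_{k+1}=x_k+\alpha_kd_k$, with any $\alpha_k>0$ such that
$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k,\tag{2.1}$$
$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2.2}$$

**Step 3.** Choose $\gamma_k\in[0,1]$ and form $d_{k+1}$ by (1.2) and (1.3). Increase $k$ and return to Step 1.

A *run* is an infinite sequence generated in this way. It *converges* if $\liminf\|g_k\|=0$, and it *fails* otherwise. When $\sigma\le\delta$, Step 2 need not be feasible for every function. Our convergence theorems concern the runs that exist, and our examples exhibit their steps.

The rule of [10] can be described through Perry's parameter [13],
$$\beta_k^P=\frac{(y_k-s_k)^Tg_{k+1}}{y_k^Td_k}.$$
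Formula (2.6) of [10] solves $\beta_k=\beta_k^P$ for $\gamma_k$, and the result is then clipped to $[0,1]$. Thus their "wylcd algorithm" selects the point nearest to $\beta_k^P$ in the interval with endpoints $\beta_k^{WYL}$ and $\beta_k^{CD}$.

### 2.2. Normalized variables

Put
$$w_k=\frac{d_k}{\|g_k\|^2},\quad W_k=\|w_k\|,\quad v_k=\frac1{W_k},\quad u_k=\frac{w_k}{W_k},\quad t_k=-g_k^Tw_k,$$
$$q_k=1-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|\|g_k\|}\in[0,2],\qquad \sigma_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k}\in[-\sigma,\sigma].$$
The slope of $f$ at $x_k$ in the direction $u_k$ is $-t_kv_k$. As long as $t_k>0$, we have $\beta_k=b_k\beta_k^{FR}$, where
$$b_k=(1-\gamma_k)q_k+\frac{\gamma_k}{t_k}\ge0.\tag{2.3}$$
Substitution in (1.2) gives
$$w_{k+1}=b_kw_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad t_{k+1}=1-\sigma_kb_kt_k,\tag{2.4}$$
$$W_{k+1}^2=b_k^2W_k^2+\frac{2t_{k+1}-1}{\|g_{k+1}\|^2}.\tag{2.5}$$

## 3. The sufficient descent condition

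The range $\sigma<1/4$, obtained for WYL by Huang, Wei and Yao [12], carries over to all weights.

**Theorem 3.1.** *In every run, $c\le t_k<2$, where $c=(1-4\sigma)/(1-2\sigma)$. In particular, $g_k^Td_k\le-c\|g_k\|^2$.*

**Proof.** Let $T=1/(1-2\sigma)<2$. We have $t_0=1$. If $0<t_k\le T$, then $0\le b_kt_k\le2T$ by (2.3). Hence (2.4) gives
$$c=1-2\sigma T\le t_{k+1}\le1+2\sigma T=T.\qquad\square$$

## 4. Convergence properties

We use the same hypotheses as [10].

**Assumption 1.** H1. *The level set $\mathcal H=\{x:f(x)\le f(x_0)\}$ has finite diameter $D$.*

H2. *The gradient is Lipschitz continuous, with constant $l$, on a neighborhood of $\mathcal H$.*

In this section $C$ denotes positive constants that may depend on the run, but not on the iteration index. We begin with a form of Zoutendijk's condition [18].

**Lemma 1.** *Under Assumption 1, every run satisfies $\sum v_k\|s_k\|<\infty$ and $\sum v_k^2<\infty$.*

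**Proof.** By (2.1), $f(x_k)-f(x_{k+1})\ge\delta cv_k\|s_k\|$, and $f$ is bounded below on $\mathcal H$. This gives the first sum. By (2.2), $l\|s_k\|\ge y_k^Tu_k\ge(1-\sigma)cv_k$, which gives the second. □

Gilbert and Nocedal [9] observed that slowly turning directions cannot produce many long steps in a bounded set. Inequality (4.3) below is a quantitative version of their observation.

**Lemma 2.** *Let Assumption 1 hold, and suppose that a run fails, so that $\|g_k\|\ge r>0$ for all $k$. Then*
$$q_k\le\frac{\|y_k\|^2}{2r^2},\qquad q_k\le\frac lr\|s_k\|,\tag{4.1}$$
$$\|u_{k+1}-u_k\|\le\frac2rv_{k+1},\tag{4.2}$$
$$\sum_{k=0}^j\|s_k\|\le C\sum_{k=0}^jv_k,\tag{4.3}$$
$$\sum_{k=0}^j(b_k-1)\to+\infty\quad\text{as }j\to\infty.\tag{4.4}$$

**Proof.** We have
$$\|y_k\|^2=(\|g_{k+1}\|-\|g_k\|)^2+2\|g_k\|\|g_{k+1}\|q_k\ge2r^2q_k\ge r^2q_k^2,$$
which proves (4.1).

By (2.4), $\|W_{k+1}u_{k+1}-b_kW_ku_k\|\le1/r$. Since $b_k\ge0$, also $|W_{k+1}-b_kW_k|\le1/r$. The triangle inequality gives (4.2).

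Next, $\|s_k\|=u_k^T(x_{k+1}-x_k)$. Summation by parts yields
$$\sum_{k=0}^j\|s_k\|=u_j^T(x_{j+1}-x_0)-\sum_{k=1}^j(u_k-u_{k-1})^T(x_k-x_0)\le D+\frac{2D}r\sum_{k=1}^jv_k.$$
This proves (4.3), because $v_0>0$.

Finally, $\ln(b^2+\eta)\le2(b-1)+16\eta$ for $b\ge0$ and $\eta>0$. Indeed, the left side is at most $2\ln b+16\eta$ when $b\ge1/4$, and at most $-\ln16+16\eta$ otherwise. Therefore (2.5) gives
$$2\ln\frac{W_{k+1}}{W_k}\le2(b_k-1)+\frac{48}{r^2}v_k^2.$$
By Lemma 1, the last term is summable and $W_k\to\infty$. This proves (4.4). □

We now state the two main results. Their sufficiency parts are proved here, and their necessity parts in Section 5.

**Theorem 4.1.** *Let $0<\bar\gamma_0\le\bar\gamma_1\le\dots\le1$, and put $\varepsilon_k=\max\{0,1-(1+\sigma)\bar\gamma_k\}$. All runs that satisfy Assumption 1 and have $\gamma_k\le\bar\gamma_k$ for every $k$ converge if and only if*
$$\sum_{k\ge0}\varepsilon_k^2=\infty.\tag{4.5}$$
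*If $\sigma>0$, the same equivalence holds for the runs with $\gamma_k=\bar\gamma_k$ for every $k$.*

**Proof of sufficiency.** Let $k\ge1$ satisfy $(1+\sigma)\bar\gamma_k\le1$, and put
$$a=1-\sigma\bar\gamma_k=\bar\gamma_k+\varepsilon_k\in(3/4,1].$$
By (2.3), (2.4) and Theorem 3.1, $t_k\ge a-q_{k-1}$. It follows that $1/t_k\le1/a+q_{k-1}/(ac)$. Since $\bar\gamma_k/a\le1-\varepsilon_k$, we obtain
$$b_k-1\le-\varepsilon_k+q_k+\frac2cq_{k-1}.\tag{4.6}$$

Assume (4.5). The sequence $\varepsilon_k$ is nonincreasing, so all its terms are positive and (4.6) holds for every $k\ge1$. Suppose that a run fails. Summing (4.6), and using (4.4), (4.1) and (4.3), gives
$$(j+1)\varepsilon_j\le\sum_{k=0}^j\varepsilon_k\le C\sum_{k=0}^jv_k.$$
Hardy's inequality [11, Theorem 326] states that
$$\sum_{j\ge0}\Big(\frac1{j+1}\sum_{k=0}^jv_k\Big)^2\le4\sum_{k\ge0}v_k^2.$$
By Lemma 1, we conclude that $\sum\varepsilon_j^2<\infty$, a contradiction. □

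When $\sigma=0$, CD coincides with FR. Convergence can then also be secured by keeping the weights close to one.

**Theorem 4.2.** *Let $\sigma=0$ and $1\ge\mu_0\ge\mu_1\ge\dots\ge0$, and put $S_k=1+\mu_0+\dots+\mu_k$. All runs that satisfy Assumption 1 and have $\gamma_k\ge1-\mu_k$ for every $k$ converge if and only if*
$$\sum_{k\ge0}S_k^{-2}=\infty.\tag{4.7}$$

**Proof of sufficiency.** Condition (4.7) forces $\mu_k\to0$. Suppose that a run fails. Since $t_k=1$, we have $b_k\le1+\mu_kq_k$. Put $\Delta_k=\max\{0,W_{k+1}-W_k\}$. By (2.5) and (4.1),
$$\Delta_k\le\frac lr\mu_kW_k\|s_k\|+\frac{v_k}{2r^2}.\tag{4.8}$$

Fix $m$ with $4lD\mu_m\le r$. Since $W_k\|s_k\|=w_k^T(x_{k+1}-x_k)$, summation by parts gives
$$\sum_{k=m}^j\mu_kW_k\|s_k\|\le D\Big[\mu_jW_j+\sum_{k=m+1}^j\big((\mu_{k-1}-\mu_k)W_{k-1}+\mu_k\|w_k-w_{k-1}\|\big)\Big].$$
By (4.2), $\|w_k-w_{k-1}\|\le2/r+|W_k-W_{k-1}|$. Moreover,
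$$\mu_jW_j+\sum_{k=m+1}^j(\mu_{k-1}-\mu_k)W_{k-1}=\mu_mW_m+\sum_{k=m+1}^j\mu_k(W_k-W_{k-1}).$$
Consequently,
$$\sum_{k=m}^j\mu_kW_k\|s_k\|\le D\Big[\mu_mW_m+\frac2rS_j+2\mu_m\sum_{k=m}^j\Delta_k\Big].$$

Insert this estimate in the sum of (4.8). By the choice of $m$, the last term can be absorbed in the left side. Lemma 1 and the Cauchy–Schwarz inequality give $\sum_{k\le j}v_k\le C\sqrt{j+1}$. Thus
$$W_{j+1}\le W_m+\sum_{k=m}^j\Delta_k\le C(S_j+\sqrt j).$$
Lemma 1 now shows that $\sum1/(S_j^2+j)<\infty$. The terms of this series decrease, so $j/(S_j^2+j)\to0$. Hence $S_j^2\ge j$ for large $j$, and $\sum S_j^{-2}<\infty$. This contradicts (4.7). □

The weights of [10] are not required to obey either bound. Their convergence comes from the size of Perry's parameter.

**Theorem 4.3.** *Under Assumption 1, every run of the wylcd algorithm of [10] with $\sigma<1/4$ converges.*

**Proof.** Suppose that a run fails. By Section 2.1, $\beta_k$ lies between $\beta_k^{WYL}$ and $\beta_k^P$. Since $y_k^Td_k\ge(1-\sigma)c\|g_k\|^2$,
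$$b_k\le q_k+\frac{(l+1)\|s_k\|}{(1-\sigma)cr}\le C\|s_k\|.$$
By (4.3) and Lemma 1, $\sum_{k\le j}b_k=O(\sqrt j)$. This contradicts (4.4). □

The next result explains two features of the counterexamples.

**Proposition 4.1.** *Under Assumption 1, a run converges in each of the following cases.*

(a) *$f$ is convex, its gradient is $l$-Lipschitz on $\mathbb R^n$, and $\gamma_k\le1/(1+\sigma)$ for all $k$.*

(b) *$\sigma=0$, and every $x_{k+1}$ is a global minimizer of $f$ on its search ray.*

**Proof.** Suppose that the run fails.

(a) Cocoercivity of the gradient gives
$$\|y_k\|^2\le ly_k^Ts_k\le2l(1+\sigma)v_k\|s_k\|.$$
Hence $\sum q_k<\infty$, by (4.1) and Lemma 1. Inequality (4.6), with $\bar\gamma_k=1/(1+\sigma)$, then contradicts (4.4).

(b) Let $z=x_{k+1}+v_k\|s_k\|g_k/\|g_k\|^2$. By (2.4), $z=x_k+v_k\|s_k\|b_{k-1}w_{k-1}$, so $z$ lies on the preceding search ray. Thus $f(z)\ge f(x_k)\ge f(x_{k+1})$. Since $\|z-x_{k+1}\|\to0$, we may use H2 on the segment between these two points for large $k$. This gives
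$$g_{k+1}^Tg_k\ge-\tfrac l2v_k\|s_k\|.$$
Therefore $b_k-1=(1-\gamma_k)(q_k-1)\le Cv_k\|s_k\|$. Lemma 1 again contradicts (4.4). □

## 5. Counterexamples

All the examples use the double well
$$F(\xi,\zeta)=(\xi^2-1)^2+\zeta^2.$$
It is even and satisfies Assumption 1. For $n>2$, add the squares of the other variables and start them at zero.

The iterates circle one well in short steps, as in Powell's analysis of the slow progress of FR [14]. When the search ray passes close to the origin, they jump to the other well. A jump nearly reverses the gradient, so WYL becomes about twice FR and the direction grows. The iterates follow a figure of eight, and we shall keep the total decrease of $F$ small.

### 5.1. The steps

Let $e=(1,0)$, and let $U$ be the closed disc of radius $1/4$ about $e$. On $U\cup(-U)$ we have $2I\preceq\nabla^2F\preceq15I$.

Fix a unit vector $\bar u\ne e$ close to $e$. Let $\bar x$ minimize $F$ on $U\cap\mathbb R\bar u$, and put $h=F(\bar x)>0$. We take $\bar u$ so close to $e$ that $2h<\min_{\partial U}F$. The set
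$$\mathcal B=\{x\in U\cup(-U):h/2\le F(x)\le2h\}$$
is then a compact subset of the interiors of the two discs, and $\rho=\min_{\mathcal B}\|\nabla F\|>0$.

Every step will have $\sigma_k=\sigma$, so (2.2) will hold. Induction in (2.3)–(2.5) then gives
$$\tfrac12<t_{k+1}\le1-\sigma\gamma_k,\qquad\gamma_k\le b_k\le2,\qquad W_{k+1}\ge b_kW_k.\tag{5.1}$$
Fix $\gamma_-\in(0,1]$. We require $\gamma_k\ge\gamma_-$ for $k=0$ and at all short steps. The weights at jumps are unrestricted.

**Lemma 3.** *For every $\eta>0$ there is a nonempty open set of starting points from which a step satisfying (2.1) and $\sigma_0=\sigma$ gives*
$$x_1\in U,\qquad|F(x_1)-h|\le h/4,\qquad v_1\le\eta.$$

**Proof.** The origin is a nondegenerate critical point. Hence there are open sets of points $x_0$ arbitrarily near it on which $g_0\ne0$ and $u_0=-g_0/\|g_0\|$ is arbitrarily near $\bar u$.

The derivative of $F$ along $\mathbb R\bar u$ has a simple zero at $\bar x$. So the search ray contains a point $x_1$ near $\bar x$ with slope $\sigma\|g_0\|$. As $x_0\to0$ and $u_0\to\bar u$, the decrease of $F$ tends to $1-h>0$, while $g_0^Ts_0\to0$. Thus (2.1) holds. Finally, $v_1\le\|g_0\|/\gamma_-$ by (5.1). □

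Call an index $k\ge1$ *good* if $x_k\in\mathcal B$ and $v_k\le v_*$, where $v_*$ is the constant of the next lemma. Let $k'$ be the last jump index before $k$, with $k'=0$ if there is none, and put
$$\phi_k=\sum_{k'<i<k}v_i.$$

**Lemma 4.** *There are positive constants $v_*,c_1,C_1,C_2$ and a rule that selects either a short step or a jump at each good index. If $1,\dots,j$ are good, the following hold for $1\le k\le j$.*

(i) *The step satisfies (2.1) and $\sigma_k=\sigma$, and ends in the interior of $U\cup(-U)$.*

(ii) *A short step decreases $F$ by at most $C_2v_k^2$ and has $q_k<1$. A jump decreases $F$ by at most $C_2v_k$ and has $q_k\ge3/2$.*

(iii) *We have $\phi_k+v_k\le C_1$. At every jump except the first, $\phi_k\ge c_1$.*

**Proof.** All constants depend only on $\sigma,\delta,\gamma_-$ and $\mathcal B$. The number $v_*\le1$ is chosen last, and is as small as the estimates require.

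Since $g_k^Tu_k=-t_kv_k$, there is a unique unit vector $n_k\perp u_k$ with $n_k^Tg_k\ge\rho/2$. Put $p_k=n_k^Tx_k$.

*Short steps.* Let $\psi(\tau)=F(x_k+\tau u_k)$. We have $\psi'(0)=-t_kv_k$, and $2\le\psi''\le15$ within the current disc. Thus there is a positive $\tau=O(v_k)$ with $\psi'(\tau)=\sigma t_kv_k$. This is the short step. The trapezoidal rule gives
$$\psi(0)-\psi(\tau)=\tfrac12(1-\sigma)\tau t_kv_k+O(\tau^3).$$
Since $\delta<(1-\sigma)/2$, condition (2.1) holds. The decrease is $O(v_k^2)$. Also $g_{k+1}=g_k+O(v_k)$, so $q_k<1$.

By (2.4) and (5.1), a short step satisfies
$$v_k/3\le v_{k+1}\le v_k/\gamma_-.\tag{5.2}$$
The number $n_k^Tg_{k+1}/\|g_{k+1}\|^2$ lies between two positive constants. Hence (2.4) shows that $u_{k+1}$ is obtained by rotating $u_k$ towards $-n_k$, through an angle between two positive constant multiples of $v_k$. The same rotation takes $n_k$ to $n_{k+1}$, because the rotated vector has a positive inner product with $g_{k+1}$. Consecutive short steps therefore all rotate the frame $(u_k,n_k)$ in the same sense. Each changes $p_k$ and $u_k^Tx_k$ by at most $Kv_k$, for a constant $K$.

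*Jumps.* Put $A=2/\rho$ and $A'=(A+K)\max\{3,1/\gamma_-\}$. The rule is to jump if
$$u_k^Tx_k<0\qquad\text{and}\qquad Av_k\le p_k\le A'v_k,\tag{5.3}$$
and to take a short step otherwise.

Suppose that (5.3) holds. Since $\|x_k\|\ge3/4$ and $p_k$ is small, $u_k^Tx_k\le-1/2$. The point
$$z=x_k-2(u_k^Tx_k)u_k=-x_k+2p_kn_k$$
lies on the search ray. As $F$ is even,
$$\nabla F(z)=-g_k+O(v_k),\qquad F(z)=F(x_k)-2p_kn_k^Tg_k+O(v_k^2).$$
The slope at $z$ along $u_k$ is $O(v_k)$. By strong convexity in the other disc, a displacement of size $O(v_k)$ along the ray makes this slope equal to $\sigma t_kv_k$. The resulting point is $x_{k+1}$, and
$$F(x_k)-F(x_{k+1})=2p_kn_k^Tg_k+O(v_k^2).$$
This decrease is $O(v_k)$ and is at least $2v_k-O(v_k^2)$. Condition (2.1) asks for at most $\frac54v_k$, because $\|s_k\|\le5/2$, $t_k\le1$ and $\delta<1/2$. Finally, $g_{k+1}=-g_k+O(v_k)$, so $q_k\ge3/2$. This proves (i) and (ii).

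*Frequency of jumps.* Consider consecutive indices at which short steps are taken. By symmetry, assume that their iterates lie in $U$. Suppose that their directions turn through more than $3\pi$. Then these directions cross the whole arc $\{u:\|u\|=1,\ u^Te\le-1/2\}$.

During the crossing, $u_k^Tx_k\le-1/4$. At its first and last indices, $n_k^Te$ is close to $\pm\sqrt3/2$, with opposite signs. Thus $p_k\ge1/2$ at one of them and $p_k\le-1/2$ at the other. There are therefore adjacent indices $i,m$ in the crossing with $p_i\ge Av_i$ and $p_m<Av_m$. By (5.2),
$$p_i\le Av_m+Kv_{\min\{i,m\}}\le A'v_i.$$
So (5.3) holds at $i$, a contradiction. The total turning is therefore at most $3\pi$, which gives $\phi_k+v_k\le C_1$.

At a jump $i$ we have $b_i\ge1$, so $u_{i+1}=u_i+O(v_i)$. Also $x_{i+1}=-x_i+O(v_i)$. Hence $u_{i+1}^Tx_{i+1}>0$. At the next jump $k$ we have $u_k^Tx_k\le-1/2$. It follows that $K\phi_k\ge1/2$, which completes (iii). □

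Define
$$E_j=v_{j+1}+\sum_{\substack{1\le k\le j\\ \text{short}}}v_k^2+\sum_{\substack{1\le k\le j\\ \text{jump}}}v_k.$$
To obtain a failing run, it is enough to prove the following property.

**(P)** *For each $\omega>0$ there is $\eta>0$, independent of $j$, such that $E_j\le\omega$ whenever $v_1\le\eta$ and $1,\dots,j$ are good.*

Indeed, take $\omega=\min\{v_*,h/(4C_2)\}$, and start as in Lemma 3 with $v_1\le\min\{\eta,v_*\}$. Index 1 is good. If $1,\dots,j$ are good, then $v_{j+1}\le v_*$ and
$$5h/4\ge F(x_{j+1})\ge3h/4-C_2E_j\ge h/2.$$
So $j+1$ is good. By induction, the run is infinite and $\|g_k\|\ge\rho$ for all $k\ge1$.

### 5.2. Necessity in Theorem 4.1

Assume that $\sum\varepsilon_k^2<\infty$. Take $\gamma_-=\bar\gamma_0$ and $\gamma_k=\bar\gamma_k$, with one exception: if $\sigma=0$, take $\gamma_k=0$ at jumps.

In both cases, (5.1) gives $t_k\le1-\sigma\bar\gamma_{k-1}\le\bar\gamma_{k-1}+\varepsilon_{k-1}$. At a short step $b_k\ge\bar\gamma_k/t_k$, and so
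$$v_{k+1}\le(1+a_k)v_k,\qquad a_k=\varepsilon_{k-1}/\bar\gamma_0.$$

At a jump, $v_{k+1}\le\kappa v_k$ for a constant $\kappa\in[2/3,1)$. For $\sigma=0$ we may take $\kappa=2/3$. For $\sigma>0$ we may take $\kappa=1-\sigma\bar\gamma_0$, since $b_k$ is a convex combination of $q_k\ge3/2$ and $1/t_k\ge1/\kappa$.

We spread part of the gain at each jump over the preceding short steps. Define $\lambda>0$ by $e^{-2\lambda C_1}=\kappa$, and put $z_k=v_ke^{-\lambda\phi_k}$. If $1,\dots,j$ are good, Lemma 4 gives
$$\sqrt\kappa\,v_k\le z_k\le v_k\qquad(1\le k\le j+1).$$
At a short step $\lambda v_k\le\lambda C_1<1$, and therefore
$$z_{k+1}\le(1+a_k)z_ke^{-\lambda v_k}\le z_k+a_kz_k-\tfrac\lambda2z_k^2.\tag{5.4}$$
At a jump,
$$z_{k+1}=v_{k+1}\le\sqrt\kappa\,z_k.\tag{5.5}$$

Fix $m\ge1$. For $k<m$, use $a_kz_k\le a_1(1+a_1)^mv_1$. For $k\ge m$, use $a_kz_k\le a_k^2/\lambda+\lambda z_k^2/4$. Summing (5.4) and (5.5) over $1\le k\le j$ gives
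$$z_{j+1}+\frac\lambda4\sum_{\text{short}}z_k^2+(1-\sqrt\kappa)\sum_{\text{jump}}z_k\le\big(1+ma_1(1+a_1)^m\big)v_1+\frac1\lambda\sum_{k\ge m}a_k^2.$$
The left side is at least a fixed positive multiple of $E_j$. The right side can be made arbitrarily small by choosing first $m$ and then $v_1$. This proves (P), and completes the proof of Theorem 4.1. □

### 5.3. Necessity in Theorem 4.2

Let $\sigma=0$ and $\sum S_k^{-2}<\infty$. Take $\gamma_-=1$, with $\gamma_k=1-\mu_k$ at jumps and $\gamma_k=1$ elsewhere. Then $W_k$ is nondecreasing, and at a jump
$$W_{k+1}\ge(1+\mu_k/2)W_k\ge e^{\mu_k/3}W_k.$$

Suppose that $1,\dots,j$ are good. Put $\lambda=1/(3C_1)$ and
$$Z_k=W_k\exp\big(-\lambda\mu_{k'}(C_1-\phi_k)\big).$$
Then $e^{-1/3}W_k\le Z_k\le W_k$ for $1\le k\le j+1$.

At a short step, $Z_{k+1}\ge Z_ke^{\lambda\mu_{k'}v_k}$. The same inequality holds at a jump, because there $Z_{k+1}\ge W_k$ and $C_1-\phi_k\ge v_k$. As $\mu_{k'}\ge\mu_k$, both cases give
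$$Z_{k+1}\ge Z_k+\lambda e^{-1/3}\mu_k.$$
Thus, if $W_1\ge3$, we have $v_k\le\min\{v_1,C_3/S_k\}$ for $1\le k\le j+1$, where $C_3$ is independent of $v_1$ and $j$.

At every jump $k$ except the first, Lemma 4 and the monotonicity of $v_k$ give
$$c_1v_k\le\phi_kv_k\le\sum_{k'<i<k}v_i^2.$$
Consequently,
$$E_j\le2v_1+\Big(1+\frac1{c_1}\Big)\sum_{k\ge1}\min\Big\{v_1^2,\frac{C_3^2}{S_k^2}\Big\}.$$
By dominated convergence, the right side tends to zero with $v_1$. This proves (P), and completes the proof of Theorem 4.2. □

### 5.4. Switching between two convergent methods

**Corollary 5.1.** *Let $\sigma=0$. Under Assumption 1, every run with nondecreasing weights converges. In particular, WYL, CD and each fixed convex combination of them converge.*

*Nevertheless, the method $\beta_k=\max\{\beta_k^{WYL},\beta_k^{CD}\}$ has failing runs on $F$ from a nonempty open set of starting points. Every step of these runs ends at a strict local minimizer on its search ray, and only $O(\log k)$ of the first $k$ parameters differ from FR.*

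**Proof.** Let the weights be nondecreasing. If $\sum(1-\gamma_k)^2=\infty$, apply Theorem 4.1 with $\bar\gamma_k=\max\{\gamma_k,1/2\}$. Otherwise put $\mu_k=1-\gamma_k$. Then $S_k=O(\sqrt k)$ by the Cauchy–Schwarz inequality, and Theorem 4.2 applies.

For the second statement, use Section 5.2 with $\bar\gamma_k=1$. We have $q_0=1$, $q_k<1$ at short steps, and $q_k>1$ at jumps. Hence the run always selects the larger parameter. Each step ends with zero slope at a point where the Hessian is positive definite. After the $i$-th jump, $v_k\le(2/3)^iv_1$. By Lemma 4(iii), at least $c_1(3/2)^i/v_1$ short steps precede the next jump. □

The same proof applies to $\max\{\beta_k^{PRP},\beta_k^{FR}\}$, where $\beta_k^{PRP}=g_{k+1}^Ty_k/\|g_k\|^2$. Its ratio $b_k$ equals $1$ at $k=0$ and at short steps, and equals $2+O(v_k)$ at jumps. Thus convex combinations of PRP and FR can also fail with $\sigma=0$, even when every $\beta_k$ is positive.

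## 6. Conclusion

For $\sigma<1/4$, $\delta<(1-\sigma)/2$ and functions satisfying Assumption 1, we have found exactly which positive nondecreasing upper bounds on the CD weight guarantee convergence. For $\sigma=0$ we have also found exactly which nondecreasing lower bounds do so. On the scale of powers, both boundaries occur at distance $k^{-1/2}$ from the critical weight, and one quartic in two variables supplies all the counterexamples. The algorithm of [10] does converge, but the proof has to use its particular weights.

The examples use the freedom of the Wolfe conditions to accept a distant point on the search ray. For $\sigma=0$, Proposition 4.1 shows that they cannot be obtained with global minimizers on the rays. We have not decided whether failure is possible when every search stops at the first local minimizer.
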